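\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pe}{\varphi_\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{An Optimal First-Order Method for Directional Stationarity in Perturbed Pessimistic Bilevel Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the perturbed pessimistic bilevel problem PBP$\epsilon$, the leader minimizes its worst loss $\pe$ over all $\epsilon$-optimal responses of the follower. For a jointly convex lower level objective and an upper level objective that is strongly concave in the response, Huo, Liu and Su proved that an interior-point method reaches Fritz-John points in the limit. Their hypotheses keep the lower level constraint inactive. We remove this restriction and propose a Multiplier-Bracketing Method (MBM). Every accumulation point of its outputs is directionally stationary for the nonsmooth function $\pe$. Moreover, after $O(\epsilon^{-2}\sigma^{-3})$ first-order oracle calls, including all lower level work, MBM certifies a point at which the derivative of $\pe$ towards every feasible point is at least $-\sigma$. We prove a matching lower bound $\Omega(\epsilon^{-2}\sigma^{-3})$ for all randomized algorithms. This determines the dimension-free complexity of the task jointly in $\epsilon$ and $\sigma$, with no logarithmic gap.
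\end{abstract}
\end{frontmatter}

\section{Introduction}

Hyperparameter selection, meta learning and adversarial training all lead to bilevel optimization. A leader chooses $x\in\X\subset\R^n$ and pays the upper level (UL) cost $F(x,y)$. The response $y$ is chosen by a follower from the solution set of the lower level (LL) problem,
\[
\Sc(x):=\operatorname*{arg\,min}_{y\in\Y}f(x,y),\qquad \Y\subset\R^m .
\]
A leader who cannot count on cooperation minimizes $\max_{y\in\Sc(x)}F(x,y)$. This pessimistic bilevel problem (PBP) may have a discontinuous objective and no solution. A classical remedy \cite{LM,LSS} is to admit every response that is optimal up to a tolerance $\epsilon>0$. With $f^*(x):=\min_{y\in\Y}f(x,y)$, this gives problem PBP$\epsilon$:
\begin{equation}\label{pbp}
\min_{x\in\X}\pe(x),\qquad \pe(x):=\max\{F(x,y):y\in\Y,\ f(x,y)\le f^*(x)+\epsilon\}.
\end{equation}

The work closest to ours is that of Huo, Liu and Su \cite{HLS}. They take $f$ jointly convex and $F(x,\cdot)$ strongly concave, and propose the log-barrier algorithm PVFIM. Their main result, Theorem 4, shows that its accumulation points in the interior of $\X$ satisfy a Fritz-John condition. Three issues remain. First, every interior point of $\X$ satisfies that condition \cite[Proposition 7]{HLS}. Their proof gives more, namely $\nabla F=0$ at the limit, but this relies on the second issue: their Assumption 7 makes the LL constraint inactive at every $x$ (see Remark \ref{rem:old}). Third, their iteration count concerns the barrier surrogate, and no rate is given for (\ref{pbp}).

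Several methods for pessimistic problems have appeared since. Relaxed single-level reformulations are studied in \cite{BJNZ,GSLL,PS}, and single-loop methods based on smooth approximation in \cite{CZZ,CZZZ}. For PBP, Chen, Li and So \cite{CLS} obtain approximate Clarke stationarity when the LL problem is unconstrained and satisfies an error bound. Yang, Jiang and Yue \cite{YJY} prove almost sure Clarke stationarity of the accumulation points of a randomized penalty method, for definable problems with a locally Lipschitz pessimistic objective. They also bound the number of outer iterations. These works do not require joint convexity, and their guarantees concern other objectives or other stationarity notions than ours.

One can also replace $f^*(x)$ in (\ref{pbp}) by $f(x,z)$ and let the leader choose $z$. This gives a minimax problem with a coupled constraint. For such problems, the augmented Lagrangian method of \cite{ALDER} finds a $\sigma$-KKT point in $O(\sigma^{-7/2})$ calls when the data, including $\epsilon$, are fixed. A KKT condition, however, involves only one multiplier. When the multiplier is not unique, $\pe$ can have a direction of strict descent at an exact KKT point (see Example \ref{ex:kink}).

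Our aim is to exclude such directions at the least possible cost. We write $\pe(x)$ as the minimum of a dual function of one scalar multiplier. Two bisections enclose all optimal multipliers in an interval of nearly optimal ones. The two endpoints then either supply a descent step or certify stationarity for all multipliers at once. The contributions are as follows.

\begin{enumerate}
\item[(1)] We propose the deterministic algorithm MBM and prove that every accumulation point of its outputs, on the boundary of $\X$ or not, is directionally stationary. This strengthens the conclusion of \cite[Theorem 4]{HLS}. It also dispenses with Assumptions 3(3), 4, 6 and 7 of that paper and with its interiority conditions.
\item[(2)] We prove that MBM certifies a $\sigma$-stationary point of $\pe$ in $O(\epsilon^{-2}\sigma^{-3})$ oracle calls. No error bound or strong convexity is required of the LL problem, and $f^*$ is not supplied.
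\item[(3)] We prove that every randomized first-order algorithm needs $\Omega(\epsilon^{-2}\sigma^{-3})$ calls. To our knowledge, neither bound was known.
\end{enumerate}

Section \ref{sec:pre} contains the assumptions and Section \ref{sec:alg} the algorithm. The theorems are stated in Section \ref{sec:thm} and illustrated in Section \ref{sec:ex}. Section \ref{sec:con} concludes, and the appendices contain the proofs.

\textbf{Notations.} Norms are Euclidean for vectors and spectral for matrices. For a closed convex set $\mathcal A$, $\operatorname{proj}_{\mathcal A}$ is the projection and $\mathcal N_{\mathcal A}$ the normal cone. We write $\pe'(x;d):=\lim_{t\downarrow0}(\pe(x+td)-\pe(x))/t$.

\section{Preliminaries}\label{sec:pre}

We first fix the problem class and then recall the convex solver that we use.

\subsection{Problem Setting}

\begin{assumption}\label{a1}
The sets $\X$ and $\Y$ are nonempty, compact and convex, with diameters at most $D_X$ and $D_Y$.
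\end{assumption}

\begin{assumption}\label{a2}
For some $\rho>0$ and $\Cc:=\{x:\operatorname{dist}(x,\X)\le\rho\}$, the functions $F$ and $f$ are continuously differentiable on $\Cc\times\Y$, and $f$ is convex there. For $x\in\X$, the function $F(x,\cdot)$ is $\mu$-strongly concave on $\Y$.
\end{assumption}

\begin{assumption}\label{a3}
On $\Cc\times\Y$, the maps $F$, $f$, $\nabla F$ and $\nabla f$ are Lipschitz with constants $h_0$, $L_0$, $h_1$ and $L_1$, respectively.
\end{assumption}

Every problem satisfying Assumptions 1 and 2 of \cite{HLS} satisfies ours. Indeed, those assumptions give convexity and $C^2$ regularity for $x$ in an open neighborhood of $\X$, so it suffices to take $\rho$ small and use compactness. Adding a function of $x$ to $f$ does not change (\ref{pbp}). Hence our results also cover any $f$ that becomes jointly convex after a known multiple of $\|x\|^2$ is added.

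Weakening the constants if necessary, we take $\mu,\rho\le1$ and the other six constants at least $1$. Set
\begin{equation}\label{const}
L:=\frac{L_1D_Y}{\rho},\quad \Lambda:=\frac{h_0D_Y}{\epsilon},\quad \ell:=\frac{h_1^2}{\mu}+\Lambda L,\quad \Gamma:=\epsilon+L_0D_Y .
\end{equation}
An \emph{oracle call} returns the values and gradients of $F$ and $f$ at one point of $\Cc\times\Y$. The sets and the constants are known to the algorithm.

Let $g(x,y):=f(x,y)-f^*(x)$. The differentiability of $f^*$ is known; see \cite[Proposition 1]{HLS}. We need a quantitative version.

\begin{proposition}\label{p:value}
Suppose Assumptions \ref{a1}--\ref{a3} hold. For $x\in\X$ and any $z\in\Sc(x)$, we have $\nabla f^*(x)=\nabla_xf(x,z)$. This gradient is continuous on $\X$, and
\begin{equation}\label{valuegrad}
\|\nabla_xf(x,y)-\nabla f^*(x)\|^2\le2L\,g(x,y)\qquad\forall y\in\Y .
\end{equation}
\end{proposition}

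\subsection{Basic Tools}

\begin{proposition}[{\cite[Theorem 2]{Nes05}}]\label{p:agd}
Let $h$ be convex on $\Y$ with $\kappa$-Lipschitz gradient, and let $\bar y$ minimize it on $\Y$. Started at $y_0\in\Y$, Nesterov's accelerated method uses $J$ gradients at points of $\Y$ and $O(J)$ projections to find $y\in\Y$ with
\[
h(y)-h(\bar y)\le2\kappa\|y_0-\bar y\|^2/J^2 .
\]
\end{proposition}

If $h$ is also $\mu$-strongly convex, then $\lceil4\sqrt{\kappa/\mu}\rceil$ steps halve the distance to $\bar y$. For $\xi<D_Y$, restarting therefore reaches distance $\xi$ with $\lceil4\sqrt{\kappa/\mu}\rceil\lceil\log_2(D_Y/\xi)\rceil$ gradients.

\section{Algorithm}\label{sec:alg}

The function $\pe$ can be nonsmooth, and neither its values nor its multipliers are available exactly. We access it through an equivalent minimax problem.

\subsection{Equivalent Minimax Problem}

For $x\in\X$ and $\lambda\ge0$, define
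\[
\Lag(x,y,\lambda):=F(x,y)-\lambda\big(g(x,y)-\epsilon\big),\qquad q(x,\lambda):=\max_{y\in\Y}\Lag(x,y,\lambda).
\]
Let $y_\lambda(x)$ be the maximizer here, and let $y^*(x)$ be the maximizer in (\ref{pbp}). Both are unique by strong concavity. We use two gradients:
\[
G(x,\lambda):=\nabla_x\Lag(x,y_\lambda(x),\lambda),\qquad v(x,\lambda):=\nabla_x\Lag(x,y^*(x),\lambda).
\]
The first is easy to approximate. The second is affine in $\lambda$.

\begin{proposition}\label{p:dual}
Suppose Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(1)] We have $\pe(x)=\min_{\lambda\ge0}q(x,\lambda)$. The set $\M(x)$ of minimizers is a nonempty subset of $[0,\Lambda]$. Each $\lambda\in\M(x)$ satisfies $y_\lambda(x)=y^*(x)$ and $\lambda(g(x,y^*(x))-\epsilon)=0$.
\item[(2)] The function $q(x,\cdot)$ is convex, with derivative
\[
q'(x,\lambda)=\epsilon-g(x,y_\lambda(x))\in[-\Gamma,\Gamma].
\]
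Thus $\lambda\ge0$ belongs to $\M(x)$ exactly when $q'(x,\lambda)\ge0$ and $\lambda q'(x,\lambda)=0$.
\item[(3)] The maps $q$, $q'$, $v$ and $\pe$ are continuous, and $\M$ has a closed graph.
\end{enumerate}
\end{proposition}

\subsection{A New Algorithm Named MBM for Problem PBP$\epsilon$}

For a tolerance $\sigma\in(0,1)$, put
\begin{equation}\label{par}
\begin{gathered}
\beta:=\frac{\sigma}{7D_X},\qquad \eta:=\frac{\beta^2}{2\ell},\qquad \delta:=\frac{\eta}{6\Lambda},\\
\xi:=\min\Big\{\frac{\delta}{L_0},\frac{\beta}{\ell}\Big\},\qquad J:=\Big\lceil D_Y\sqrt{2L_1/\delta}\,\Big\rceil .
\end{gathered}
\end{equation}
At a point $x$, we first run $J$ accelerated steps on $f(x,\cdot)$. They give $z\in\Y$ with $g(x,z)\le\delta$, and this $z$ is reused for all trial multipliers.

For a trial $\lambda\in[0,\Lambda]$, the function $\lambda f(x,\cdot)-F(x,\cdot)$ is $\mu$-strongly convex with $\ell$-Lipschitz gradient. The restarted method gives $\hat y\in\Y$ with $\|\hat y-y_\lambda(x)\|\le\xi$. We estimate $q'(x,\lambda)$ and $G(x,\lambda)$ by
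\begin{equation}\label{est}
\begin{aligned}
\hat q'(\lambda)&:=\epsilon+f(x,z)-f(x,\hat y),\\
\hat G(\lambda)&:=\nabla_xF(x,\hat y)-\lambda\big(\nabla_xf(x,\hat y)-\nabla_xf(x,z)\big).
\end{aligned}
\end{equation}

\begin{algorithm}[htb]
\caption{Multiplier-Bracketing Method (MBM) for PBP$\epsilon$}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\X$. Set $x=x_0$ and $j=1$, and let $\sigma_l=2^{-l}$ for $l\ge1$.
\LOOP
\STATE Call Algorithm \ref{alg:2} with input $(x,\sigma_j)$.
\IF{it returns a new point}
\STATE Replace $x$ by that point and reset $j=1$.
\ELSE
\STATE If $x_j$ is not yet defined, output $x_j:=x$. Then increase $j$ by one.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Accept $x$ at Tolerance $\sigma$ or Return a Better Point}\label{alg:2}
\begin{algorithmic}[1]
\STATE Set the parameters by (\ref{par}) and compute $z$.
\FOR{each sign $\pm$}
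\STATE Set $[a,b]=[0,\Lambda]$.
\WHILE{$b-a>\Lambda\delta/\Gamma$}
\STATE Let $\lambda=(a+b)/2$. Set $b=\lambda$ if $\hat q'(\lambda)>\pm3\delta$, and $a=\lambda$ otherwise.
\ENDWHILE
\STATE Set $\lambda^+=b$ for the sign $+$, and $\lambda^-=a$ for the sign $-$.
\STATE $x^\pm=\operatorname{proj}_\X\big(x-\hat G(\lambda^\pm)/(4\ell)\big)$.
\STATE $m^\pm=\ip{\hat G(\lambda^\pm)}{x^\pm-x}+2\ell\|x^\pm-x\|^2$.
\ENDFOR
\STATE If $m^\pm<-4\eta$ for some sign, return the corresponding $x^\pm$. Otherwise accept $x$.
\end{algorithmic}
\end{algorithm}

The thresholds $\pm3\delta$ make the bracket $[\lambda^-,\lambda^+]$ contain $\M(x)$ despite the errors in (\ref{est}). The reset of $j$ ensures that $x_l$ has been accepted at each of $\sigma_1,\dots,\sigma_l$, which is needed to pass to the limit. Bisection on a multiplier is a standard device; see, e.g., \cite{Xu}. The idea of examining nearly active pieces to obtain directional stationarity is due to Pang, Razaviyayn and Alvarado \cite{PRA}. Here the pieces form a continuum, and we show that two of them suffice.

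\section{Theoretical Results}\label{sec:thm}

We first describe the stationary condition. We then state the convergence of MBM and the lower bound.

\subsection{Stationary Condition for Problem PBP$\epsilon$}

The next formula is of a classical type in sensitivity analysis \cite{BS}. We include a short proof.

\begin{theorem}\label{t:dir}
Suppose Assumptions \ref{a1}--\ref{a3} hold. For all $x,x'\in\X$,
\[
\pe'(x;x'-x)=\min_{\lambda\in\M(x)}\ip{v(x,\lambda)}{x'-x}.
\]
\end{theorem}

\begin{definition}\label{d:stat}
Let $\sigma\ge0$. A point $x\in\X$ is \emph{$\sigma$-stationary} for PBP$\epsilon$ if
\[
\pe'(x;x'-x)\ge-\sigma\qquad\forall x'\in\X .
\]
It is \emph{directionally stationary} if this holds with $\sigma=0$.
\end{definition}

This is the gap criterion that \cite[Definition 3]{HLS} imposes on the barrier surrogate, now imposed on $\pe$ itself. Every local minimizer is directionally stationary. By Theorem \ref{t:dir}, at a directionally stationary point $\bar x$ with $\bar y=y^*(\bar x)$, the KKT system
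\begin{equation}\label{kkt}
\begin{gathered}
-v(\bar x,\lambda)\in\mathcal N_\X(\bar x),\qquad \nabla_y\Lag(\bar x,\bar y,\lambda)\in\mathcal N_\Y(\bar y),\\
\lambda(g(\bar x,\bar y)-\epsilon)=0
\end{gathered}
\end{equation}
holds for \emph{every} $\lambda\in\M(\bar x)$. For interior $\bar x$, this implies the Fritz-John condition of \cite[Theorem 2]{HLS}. In the notation used there, take $\lambda_1=\lambda_2=1$, $\lambda_3=0$, $I=J=1$ and $\sigma_{11}=\lambda$.

\subsection{Convergence of MBM in Algorithm \ref{alg:1}}

We begin with a single call of Algorithm \ref{alg:2}. Define
\[
\M_\delta(x):=\big\{\lambda\in[0,\Lambda]: q'(x,\lambda)>-\delta,\text{ and either }\lambda=0\text{ or }q'(x,\lambda)<\delta\big\}.
\]
This set contains $\M(x)$.

\begin{theorem}\label{t:test}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Run Algorithm \ref{alg:2} with $x\in\X$ and $\sigma\in(0,1)$.
\begin{enumerate}
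\item[(1)] If it returns a new point $\tilde x$, then $\pe(\tilde x)<\pe(x)-\eta$.
\item[(2)] If it accepts $x$, then $\ip{v(x,\lambda)}{x'-x}\ge-\sigma$ for all $x'\in\X$ and $\lambda\in\M_\delta(x)$. In particular, $x$ is $\sigma$-stationary.
\end{enumerate}
\end{theorem}

Our first main result follows.

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a1}--\ref{a3} hold, and let $\Delta:=\pe(x_0)-\min_\X\pe$. Then MBM outputs $x_l$ for every $l\ge1$, and the following hold.
\begin{enumerate}
\item[(1)] Let $\sigma\in(0,1)$ and $l=\lceil\log_2(1/\sigma)\rceil$. The point $x_l$ is $\sigma$-stationary. Up to an absolute factor, the number of oracle calls and projections used to obtain it is at most
\begin{equation}\label{bound}
\Big(1+\frac{\ell D_X^2\Delta}{\sigma^2}\Big)\Big(\frac{\ell D_XD_Y}{\sigma}+\sqrt{\frac{\ell}{\mu}}\,\log^3\frac{2\ell\Gamma D_X}{\sigma}\Big).
\end{equation}
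For $\epsilon\le1$ this is $O(\epsilon^{-2}\sigma^{-3})$, with a factor depending only on the constants in Assumptions \ref{a1}--\ref{a3}.
\item[(2)] Every accumulation point of $\{x_l\}$ is directionally stationary.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:old}
Let $f_J(x)$ be the LL value after $J$ projected gradient steps. Assumption 7 of \cite{HLS} requires the maximizer over $\Y$ of
\[
F(x,y)+\tau\ln\big(f_J(x)+\epsilon-f(x,y)\big)
\]
to keep the argument of the logarithm at least $c>0$, uniformly in $\tau$, $J$ and $x$. The gradient of the barrier term at this maximizer is then $O(\tau)$. As $\tau\downarrow0$, the optimality condition shows that the maximizer tends to the maximizer $\bar y$ of $F(x,\cdot)$ over all of $\Y$. Letting $J\to\infty$ gives $g(x,\bar y)\le\epsilon-c$. Under the hypotheses of \cite[Theorem 4]{HLS}, therefore, $\pe(x)=\max_{y\in\Y}F(x,y)$ and $\M(x)=\{0\}$ for all $x$. Theorem \ref{t:main} allows active constraints and nonunique multipliers of order $1/\epsilon$.
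\end{remark}

\subsection{Optimality of MBM}

Our second main result shows that the rate cannot be improved.

\begin{theorem}\label{t:low}
There are absolute constants $c_*,\sigma_*>0$, and absolute values of the constants in Assumptions \ref{a1}--\ref{a3}, with the following property. Let $\epsilon\in(0,1]$ and $\sigma\in(0,\sigma_*]$. Let $n$ be large enough in terms of $\epsilon$ and $\sigma$, and let $m=n+1$. For every randomized algorithm making fewer than
\[
c_*\,\epsilon^{-2}\sigma^{-3}
\]
oracle calls, there is a $C^\infty$ problem satisfying the assumptions on which, with probability at least $3/4$, the output is not $\sigma$-stationary.
\end{theorem}

The proof shows that the output $x$ violates $\min_{x'\in\X}\ip{v(x,\lambda)}{x'-x}\ge-\sigma$ for every $\lambda\in\M(x)$. In the worst case, meeting this condition for one optimal multiplier thus costs as much as meeting it for all.

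The construction uses the zero-chains of Carmon et al.\ \cite{CDHS}, with inner chains inserted between the outer links as in \cite{LTZJ,ZYGKH}. Flattening the links near zero to handle randomized algorithms follows Woodworth and Srebro \cite{WS}. For nonconvex-concave minimax problems on a bounded dual domain, lower bounds of order $\sigma^{-3}$ are proved in \cite{PZL,WGY}. The difficulty there comes from a merely concave maximization. In our instances $F$ is a fixed, strongly concave quadratic, and the difficulty lies in the constraint defined by $f^*$. The additional work is to keep $f$ jointly convex, to hold the multiplier at order $1/\epsilon$ throughout $\X$, and to exclude spurious stationary points caused by the bounded sets.

\section{Illustrative Examples}\label{sec:ex}

We give two examples that can be solved by hand. The first separates the stationarity notions.

\begin{example}\label{ex:kink}
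Let $\X=[-1,1]$, $\Y=[-3,1]$, $\epsilon=1$, $f=(y-x)^2$ and $F=-(y-2)^2$. Then
\[
y^*(x)=\min\{1,x+1\},\qquad \pe(x)=-(1+\max\{0,-x\})^2 .
\]
Every point of $(-1,1)$ satisfies the Fritz-John condition of \cite{HLS}. At $x=0$ we have $\M(0)=[0,1]$ and $v(0,\lambda)=2\lambda$. Thus (\ref{kkt}) holds with $\lambda=0$, and $0$ is Clarke stationary, although $\pe'(0;-1)=-2$. The directionally stationary points form the set $\{-1\}\cup(0,1]$, which is exactly the set of local minimizers.
\end{example}

The second example shows that convexity of $f$ in $y$ alone permits no deterministic dimension-free bound.

\begin{example}
Let $\mathbb B$ be the closed unit ball of $\R^n$. Take $\X=\mathbb B$, $\Y=[0,2]\times\mathbb B$, $y=(t,w)$, $\epsilon=1$ and $F=-\frac12(t-4)^2-\frac12\|w\|^2$. Suppose a deterministic algorithm, run on $f=t$, outputs $\hat x$ after at most $n-2$ calls.

Choose a unit vector $p$ orthogonal to $\hat x$ and to all queried $x$. Choose a unit vector $p'$ orthogonal to all queried $w$. The function $f=t+\ip px\ip{p'}w$ is linear in $y$ and gives the same oracle answers, so it leads to the same output. For this function, $f^*(x)=-|\ip px|$ and $\pe(\hat x)=-9/2$. Weak duality with $\lambda=3$ gives
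\[
\pe\big(\hat x+s(p-\hat x)\big)\le-\tfrac92-3s+\tfrac92s^2,\qquad 0\le s\le1 .
\]
Hence $\hat x$ is not $\sigma$-stationary for any $\sigma<3$.
\end{example}

\section{Conclusion}\label{sec:con}

For PBP$\epsilon$ with a jointly convex LL objective and a strongly concave UL objective, directional stationarity can be reached without any hypothesis on the activity of the constraint. The dimension-free first-order complexity is $\Theta(\epsilon^{-2}\sigma^{-3})$, and randomization does not reduce it. Optimality here refers to $\epsilon$ and $\sigma$ with the constants of Assumptions \ref{a1}--\ref{a3} fixed. The third derivatives of our hard instances are not uniformly bounded, and we do not determine the complexity under such an additional bound or in fixed dimension.

\appendix

\section{Proof of Propositions \ref{p:value}, \ref{p:dual} and Theorem \ref{t:dir}}

Assumptions \ref{a1}--\ref{a3} are in force in the first two appendices. We start with a partial version of the usual co-coercivity argument.

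\begin{lemma}\label{l:coco}
Let $x\in\X$, $y,z\in\Y$ and $p:=\nabla_xf(x,y)-\nabla_xf(x,z)$. Then
\[
f(x,y)-f(x,z)-\ip{\nabla_yf(x,z)}{y-z}\ge\|p\|^2/(2L).
\]
\end{lemma}

\begin{proof}
Put $d=-p/L$. Since $\|d\|\le L_1D_Y/L=\rho$, we have $x+d\in\Cc$. Joint convexity and smoothness give
\begin{align*}
f(x+d,y)&\ge f(x,z)+\ip{\nabla_xf(x,z)}d+\ip{\nabla_yf(x,z)}{y-z},\\
f(x+d,y)&\le f(x,y)+\ip{\nabla_xf(x,y)}d+\tfrac L2\|d\|^2 .
\end{align*}
Compare the right sides and use $-\ip pd-\frac L2\|d\|^2=\|p\|^2/(2L)$.
\end{proof}

\subsection{Proof of Propositions \ref{p:value} and \ref{p:dual}}

\begin{proof}[Proof of Proposition \ref{p:value}]
Let $z\in\Sc(x)$, so that $\ip{\nabla_yf(x,z)}{y-z}\ge0$ on $\Y$. For $x'\in\Cc$, joint convexity gives the left inequality below, and $f^*(x')\le f(x',z)$ gives the right one:
\begin{equation}\label{fstar}
0\le f^*(x')-f^*(x)-\ip{\nabla_xf(x,z)}{x'-x}\le\tfrac{L_1}2\|x'-x\|^2 .
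\end{equation}
Hence $\nabla f^*(x)=\nabla_xf(x,z)$. This gradient is continuous because $\Sc$ has a closed graph and $\Y$ is compact. Lemma \ref{l:coco} gives (\ref{valuegrad}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:dual}]
Any $z\in\Sc(x)$ is a Slater point for the maximization in (\ref{pbp}). Lagrangian duality therefore gives (1), apart from the bound on $\M(x)$. For $\lambda\in\M(x)$ we have $F(x,y^*(x))=q(x,\lambda)\ge F(x,z)+\lambda\epsilon$, so $\lambda\le\Lambda$.

Compactness of $\Y$ and uniqueness of the maximizer make $q$ and $y_\lambda(x)$ jointly continuous. The function $q(x,\cdot)$ is a maximum of affine functions, and Danskin's theorem gives (2).

It follows that $q'$ and $\pe=\min_{\lambda\in[0,\Lambda]}q(\cdot,\lambda)$ are continuous and that $\M$ has a closed graph. Since $y^*(x)=y_\lambda(x)$ for every $\lambda\in\M(x)\subset[0,\Lambda]$, the map $y^*$ is continuous. So is $v$, by Proposition \ref{p:value}.
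\end{proof}

\subsection{Proof of Theorem \ref{t:dir}}

The standard smoothness estimate for a strongly concave maximization would give a constant of order $(h_1+\Lambda L)^2/\mu$, that is, $\epsilon^{-2}$. The next lemma gives $\ell=O(\epsilon^{-1})$, which is what the optimal rate requires.

\begin{lemma}\label{l:model}
Let $x,x+d\in\X$, $y\in\Y$ and $\lambda\in[0,\Lambda]$. Then
\begin{gather}
|\Lag(x+d,y,\lambda)-\Lag(x,y,\lambda)-\ip{\nabla_x\Lag(x,y,\lambda)}d|\le\tfrac\ell2\|d\|^2,\label{taylor}\\
\|\nabla_x\Lag(x,y,\lambda)-G(x,\lambda)\|^2\le2\ell\big(q(x,\lambda)-\Lag(x,y,\lambda)\big),\label{stab}\\
\pe(x+d)\le q(x,\lambda)+\ip{G(x,\lambda)}d+\ell\|d\|^2 .\label{model}
\end{gather}
\end{lemma}

\begin{proof}
By convexity, smoothness and (\ref{fstar}), the first-order remainders of $f(\cdot,y)$ and $f^*$ both lie in $[0,L\|d\|^2/2]$. Since $h_1+\lambda L\le\ell$, this proves (\ref{taylor}).

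Write $y_\lambda=y_\lambda(x)$, $p=\nabla_xf(x,y)-\nabla_xf(x,y_\lambda)$ and $\gamma=q(x,\lambda)-\Lag(x,y,\lambda)$. Strong concavity, Lemma \ref{l:coco} and the optimality condition $\ip{\nabla_y\Lag(x,y_\lambda,\lambda)}{y-y_\lambda}\le0$ yield
\[
2\gamma\ge\mu\|y-y_\lambda\|^2+\lambda\|p\|^2/L .
\]
The left side of (\ref{stab}) is at most $(h_1\|y-y_\lambda\|+\lambda\|p\|)^2$. By Cauchy--Schwarz this is at most $2\gamma(h_1^2/\mu+\lambda L)\le2\ell\gamma$.

Finally, (\ref{taylor}) and (\ref{stab}) give
\[
\Lag(x+d,y,\lambda)\le q(x,\lambda)-\gamma+\ip{G(x,\lambda)}d+\sqrt{2\ell\gamma}\,\|d\|+\tfrac\ell2\|d\|^2 .
\]
Use $\sqrt{2\ell\gamma}\,\|d\|\le\gamma+\frac\ell2\|d\|^2$ and maximize over $y$. Since $\pe\le q(\cdot,\lambda)$, we obtain (\ref{model}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dir}]
Let $d=x'-x$. For $\lambda\in\M(x)$ we have $q(x,\lambda)=\pe(x)$ and $G(x,\lambda)=v(x,\lambda)$. By (\ref{model}), the upper limit of the difference quotients is at most $\ip{v(x,\lambda)}d$.

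For $t\in(0,1]$, choose $\lambda_t\in\M(x+td)$. Since $y^*(x)$ is feasible at $x$, we have $\Lag(x,y^*(x),\lambda_t)\ge\pe(x)$. Hence (\ref{taylor}) gives
\[
\pe(x+td)\ge\Lag(x+td,y^*(x),\lambda_t)\ge\pe(x)+t\ip{v(x,\lambda_t)}d-\tfrac\ell2t^2\|d\|^2 .
\]
The $\lambda_t$ are bounded, and their cluster points as $t\downarrow0$ lie in $\M(x)$. This gives the matching bound on the lower limit.
\end{proof}

\section{Proof of Theorem \ref{t:test} and Theorem \ref{t:main}}

\subsection{Proof of a Supporting Lemma}

\begin{lemma}\label{l:bracket}
In Algorithm \ref{alg:2}, we have $\M_\delta(x)\subset[\lambda^-,\lambda^+]$. For both signs,
\begin{gather*}
q(x,\lambda^\pm)\le\pe(x)+\eta,\\
\|\hat G(\lambda^\pm)-G(x,\lambda^\pm)\|\le2\beta,\qquad \|\hat G(\lambda^\pm)-v(x,\lambda^\pm)\|\le3\beta .
\end{gather*}
\end{lemma}

\begin{proof}
We omit the argument $x$. For every $\lambda\in[0,\Lambda]$, (\ref{par}) and (\ref{valuegrad}) give
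\begin{align*}
|\hat q'(\lambda)-q'(\lambda)|&\le\delta+L_0\xi\le2\delta,\\
\|\hat G(\lambda)-G(\lambda)\|&\le\ell\xi+\Lambda\sqrt{2L\delta}\le\beta+\sqrt{2\ell\Lambda\delta}\le2\beta .
\end{align*}
Let $[a,\lambda^+]$ and $[\lambda^-,b]$ be the final intervals of the two bisections. The update rule and the first estimate imply
\begin{align*}
&\lambda^+=\Lambda\ \text{ or }\ q'(\lambda^+)>\delta, && a=0\ \text{ or }\ q'(a)\le5\delta,\\
&\lambda^-=0\ \text{ or }\ q'(\lambda^-)\le-\delta, && b=\Lambda\ \text{ or }\ q'(b)>-5\delta .
\end{align*}
Since $q'$ is nondecreasing, the left column shows that $\M_\delta\subset[\lambda^-,\lambda^+]$.

Fix $\lambda^*\in\M$. On $[\lambda^*,\lambda^+]$ we have $q'\le5\delta$, except possibly on $[a,\lambda^+]$. That interval has length at most $\Lambda\delta/\Gamma$, and $q'\le\Gamma$ there. Integration gives $q(\lambda^+)-q(\lambda^*)\le6\Lambda\delta=\eta$. Likewise, $-q'\le5\delta$ on $[\lambda^-,\lambda^*]$ outside $[\lambda^-,b]$, so $q(\lambda^-)-q(\lambda^*)\le\eta$.

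Apply (\ref{stab}) with $y=y^*(x)$, for which $\Lag(x,y,\lambda^\pm)\ge\pe(x)$. It gives $\|v(\lambda^\pm)-G(\lambda^\pm)\|\le\sqrt{2\ell\eta}=\beta$, and the last claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:test}}

\begin{proof}
(1) Put $d=x^\pm-x$. By (\ref{model}), Lemma \ref{l:bracket} and $2\beta\|d\|\le2\eta+\ell\|d\|^2$,
\[
\pe(x^\pm)\le\pe(x)+\eta+\ip{\hat G(\lambda^\pm)}d+2\beta\|d\|+\ell\|d\|^2\le\pe(x)+3\eta+m^\pm .
\]
This proves the claim when $m^\pm<-4\eta$.

(2) The number $m^\pm$ is the minimum of $\ip{\hat G(\lambda^\pm)}d+2\ell\|d\|^2$ over $d\in\X-x$. Given $x'\in\X$, take $d=s(x'-x)$ with $s=\beta/(\ell D_X)\le1$. Since $m^\pm\ge-4\eta$,
\[
\ip{\hat G(\lambda^\pm)}{x'-x}\ge-4\eta/s-2\ell sD_X^2=-4\beta D_X .
\]
Lemma \ref{l:bracket} now gives $\ip{v(x,\lambda^\pm)}{x'-x}\ge-7\beta D_X=-\sigma$. Because $v(x,\cdot)$ is affine, the inequality extends to $[\lambda^-,\lambda^+]\supset\M_\delta(x)$. Theorem \ref{t:dir} then shows that $x$ is $\sigma$-stationary.
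\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
Let $\eta_j,\delta_j,\xi_j,J_j$ be the parameters (\ref{par}) for $\sigma_j$. Until $x_l$ is output, every call of Algorithm \ref{alg:2} has $j\le l$. Each change of $x$ thus lowers $\pe$ by more than $\eta_l$. The number of points visited is at most
\[
1+\Delta/\eta_l=1+98\,\ell D_X^2\Delta/\sigma_l^2 .
\]
Each point receives at most one call for each $j\le l$. Hence $x_l$ is output after finitely many calls, and it has been accepted at all of $\sigma_1,\dots,\sigma_l$.

(1) Here $\sigma/2<\sigma_l\le\sigma$, so $x_l$ is $\sigma$-stationary by Theorem \ref{t:test}. From $\Lambda L_1\le\ell$ we get $2L_1/\delta\le24\ell^2/\beta^2$. Therefore $J_j\le36\,\ell D_XD_Y/\sigma_j$, and
\[
\sum_{j\le l}J_j=O(\ell D_XD_Y/\sigma).
\]
A call at level $j$ also treats $O(\log(\Gamma/\delta_j))$ multipliers, each at a cost of $O(\sqrt{\ell/\mu}\,\log(D_Y/\xi_j))$. Since $\Lambda\le\ell$ and $L_0D_Y\le\Gamma$, both logarithms and $l$ are $O(\log(2\ell\Gamma D_X/\sigma))$. This proves (\ref{bound}).

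Now fix the constants and let $\epsilon\le1$. Then $\ell=O(1/\epsilon)$, $\Gamma=O(1)$ and $\Delta\le h_0(D_X+D_Y)$. Also $\log^3(2/(\epsilon\sigma))=O((\epsilon\sigma)^{-1/2})$. The two factors of (\ref{bound}) are thus $O(\epsilon^{-1}\sigma^{-2})$ and $O(\epsilon^{-1}\sigma^{-1})$.

(2) Let $x_l\to\bar x$ along a subsequence. Fix $\lambda\in\M(\bar x)$, $x'\in\X$ and $j\ge1$. We have $q'(\bar x,\lambda)\ge0$, with equality if $\lambda>0$. By continuity of $q'$, it follows that $\lambda\in\M_{\delta_j}(x_l)$ for all large $l$ in the subsequence. For $l\ge j$ the point $x_l$ was accepted at tolerance $\sigma_j$, so
\[
\ip{v(x_l,\lambda)}{x'-x_l}\ge-\sigma_j .
\]
Let $l\to\infty$ and then $j\to\infty$. This gives $\ip{v(\bar x,\lambda)}{x'-\bar x}\ge0$ for every $\lambda\in\M(\bar x)$, and Theorem \ref{t:dir} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{t:low}}

Symbols introduced in this appendix are local to it. The hard problem has $N\asymp\epsilon^{-1}\sigma^{-2}$ stages, each containing an LL chain of length $K\asymp\epsilon^{-1}\sigma^{-1}$. An algorithm must discover their coordinates one at a time.

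\subsection{Construction of the Hard Problem}

\emph{The outer chain.} Let $R=500$ and $B=27+4R(R+1)$. Fix $C^\infty$ functions on $\R$ as follows.
\begin{itemize}
\item The function $\theta$ is even and nondecreasing on $[0,\infty)$, with $|\theta'|\le2$. It equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$.
\item Put $\pi(s):=(2-s)(1-\theta(s))$. Then $0\le\pi\le4$ and $|\pi'|\le9$. Also $\pi'=-1$ on $[-1,1]$, and $\pi=0$ outside $(-2,2)$.
\item The function $\psi$ has $\psi(0)=0$ and $0\le\psi'\le1$. Its derivative is $1$ for $1\le|s|\le2$, and is $0$ for $|s|\le1/2$ and for $|s|\ge3$.
\item The function $\chi$ has $\chi(0)=0$ and $0\le\chi'\le1$. Its derivative is $1$ on $[-R,R]$ and $0$ outside $[-R-1,R+1]$.
\end{itemize}
For $s,a,b\in\R^N$, write $c=(a,b)$ and $z=(s,c)$. With the conventions $\theta(s_0)=1$ and $\theta(s_{N+1})=0$, define
\begin{align*}
\Phi_0(z):=\sum_{i=1}^N\Big[&-B\psi(s_i)+\big(\theta(s_{i+1})+\theta(b_i)\big)\pi(s_i)\\
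&-R\,\theta(s_{i-1})\big(1-\theta(s_i)\big)\chi(a_i)\Big].
\end{align*}

\emph{The inner chains.} For $u=(u_{i,k})$ with $1\le i\le N$ and $0\le k\le K$, let
\[
Eu:=K^{-1/2}\big((u_{i,0})_i,(u_{i,K})_i\big),\qquad Du:=(u_{i,k}-u_{i,k-1})_{i,\,k\ge1}.
\]
Thus $\|E\|=K^{-1/2}$ and $\|D\|\le2$. Let $Z(w)=\|w\|^2/2$ on $\R^{NK}$. On $\R^{2N}$, let $H$ be the Huber function, equal to $\|w\|^2/2$ for $\|w\|\le R$ and to $R\|w\|-R^2/2$ otherwise.

We flatten these two functions near zero in each coordinate. For $\zeta\in(0,1]$, let $Tw:=w-\operatorname{proj}_{\mathcal B}w$, where $\mathcal B$ is the cube $\{\|w\|_\infty\le2\zeta\}$. Let $\omega$ be a random vector with a $C^\infty$ density supported in $\{\|\omega\|_\infty\le\zeta\}$. For $\Psi\in\{H,Z\}$, put
\[
\Psi_\zeta(w):=\mathbb E\,\Psi(T(w+\omega)).
\]
The function $\Psi\circ T$ is the infimal convolution of $\Psi$ with the indicator of $\mathcal B$. It is convex with gradient $\nabla\Psi(Tw)$, and $T$ is nonexpansive. We obtain three properties.
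\begin{enumerate}
\item[(P1)] $\Psi_\zeta$ is $C^\infty$, convex and nonnegative, with $\Psi_\zeta(0)=0$ and a $1$-Lipschitz gradient. Moreover, $H_\zeta$ is $R$-Lipschitz.
\item[(P2)] $\Psi_\zeta(w)$ does not change if coordinates of $w$ lying in $[-\zeta,\zeta]$ are moved within that interval.
\item[(P3)] As $\zeta\downarrow0$, we have $H_\zeta\to H$ and $\nabla H_\zeta\to\nabla H$ uniformly, and $Z_\zeta\to Z$ uniformly on bounded sets. This follows from $\|T(w+\omega)-w\|_\infty\le3\zeta$.
\end{enumerate}
For a scale $r>0$, define
\begin{gather*}
\Phi(z):=\Phi_0(z)+3H_\zeta(c),\\
Q_\zeta(c,u):=H_\zeta(c-Eu)+Z_\zeta(Du),\qquad V_\zeta(c):=\min_{\|u\|\le1/r}Q_\zeta(c,u).
\end{gather*}
Let $Q$ and $V$ be the corresponding functions built from $H$ and $Z$.

\emph{The parameters.} Each summand of $\Phi_0$ is bounded together with its first two derivatives. It involves at most five variables, and each variable occurs in at most three summands. With (P1), this gives an absolute constant $C_0\ge1$ such that
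\begin{equation}\label{C0}
|\Phi(z)|\le C_0(N+\|z\|),\qquad \|\nabla\Phi(z)\|^2\le C_0N,\qquad \|\nabla^2\Phi(z)\|\le C_0 .
\end{equation}
Let $c_1:=\min\{1/(4C_0),\,1/(48(R+1)^2)\}$, and set
\begin{equation}\label{NK}
r:=3\epsilon\sigma,\qquad N:=\lfloor c_1\epsilon/r^2\rfloor,\qquad K:=\lfloor1/(2Rr)\rfloor .
\end{equation}
Take $\sigma_*:=\min\{\sqrt{c_1}/3,\ 1/(24C_0),\ 1/(192R^2)\}$. Then $N,K\ge1$, so
\begin{equation}\label{NKlow}
N\ge\frac{c_1}{18\,\epsilon\sigma^2},\qquad K\ge\frac1{12R\epsilon\sigma}.
\end{equation}
The value of $\zeta$ is fixed in Lemma \ref{l:inner}.

\emph{The instance.} Let $\mathbb B$ be the closed unit ball of $\R^n$. Take $\X=\mathbb B$, $\rho=1$, $\Y=[-3,3]\times\mathbb B$ and $y=(t,y')$. Given matrices $U\in\R^{n\times3N}$ and $W\in\R^{n\times N(K+1)}$ with orthonormal columns, write
\[
z=(s,c)=U^\top x/r,\qquad u=W^\top y'/r,\qquad \tau=t-r^2\Phi(z)/\epsilon .
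\]
The objectives are
\begin{equation}\label{hard}
\begin{aligned}
F(x,y)&:=-\tfrac12(t-4)^2-\tfrac12\|y'\|^2,\\
f(x,y)&:=2C_0\|x\|^2+\tfrac\epsilon2\tau^2+r^2Q_\zeta(c,u).
\end{aligned}
\end{equation}

\subsection{Proof of Supporting Lemmas}

\begin{lemma}\label{l:inner}
The functions $V$ and $V_\zeta$ are convex and differentiable. For all $c$, we have $\|\nabla V(c)\|\le R$ and $\ip{\nabla V(c)}c\ge0$. For $\|c\|\le R$, we have $V(c)=\|a-b\|^2/6$. Finally, $\zeta$ can be chosen so that
\begin{equation}\label{zeta}
\|\nabla H_\zeta(c)-\nabla H(c)\|\le\tfrac1{12},\qquad \|\nabla V_\zeta(c)-\nabla V(c)\|\le\tfrac1{12}\qquad\forall c .
\end{equation}
\end{lemma}

\begin{proof}
The argument for (\ref{fstar}) applies to $Q$ and $Q_\zeta$. It shows that both value functions are convex and differentiable, with first-order remainders in $[0,\|c'-c\|^2/2]$. It also gives $\nabla V(c)=\nabla H(c-Eu)$ at a minimizer $u$, so $\|\nabla V(c)\|\le R$. By convexity, $\ip{\nabla V(c)}c\ge V(c)-V(0)\ge0$.

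Let $\|c\|\le R$. Put $d=(a-b)/3$ and $u_{i,k}=\sqrt K\,(a_i-d_i-kd_i/K)$. Then $(Du)_{i,k}=-d_i/\sqrt K$, and $c-Eu=(d,-d)$ has norm at most $2R/3$. Consequently
\[
\nabla_uQ(c,u)=-E^\top(d,-d)+D^\top Du=0 .
\]
Each $u_{i,k}/\sqrt K$ lies between $a_i$ and $b_i$, so $\|u\|^2\le K(K+1)R^2\le r^{-2}$. Thus $u$ is a feasible minimizer, and $V(c)=\frac32\|d\|^2=\|a-b\|^2/6$.

By (P3), $\nu:=\sup_c|V_\zeta(c)-V(c)|$ tends to zero with $\zeta$. For a unit vector $e$ and $\alpha>0$,
\[
\ip{\nabla V_\zeta(c)}e\le\frac{V_\zeta(c+\alpha e)-V_\zeta(c)}\alpha\le\ip{\nabla V(c)}e+\frac\alpha2+\frac{2\nu}\alpha .
\]
Optimizing over $\alpha$ gives $\|\nabla V_\zeta(c)-\nabla V(c)\|\le2\sqrt\nu$. With (P3), this proves (\ref{zeta}) for small $\zeta$.
\end{proof}

\begin{lemma}\label{l:class}
Problem (\ref{hard}) satisfies Assumptions \ref{a1}--\ref{a3} with absolute constants. On $\Cc\times\Y$, we have $|t-\tau|\le1/2$ and
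\begin{equation}\label{ghard}
g(x,y)=\tfrac\epsilon2\tau^2+r^2\big(Q_\zeta(c,u)-V_\zeta(c)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $\|x\|\le2$, (\ref{C0}) and (\ref{NK}) give
\[
|t-\tau|\le C_0(c_1+6\sigma)\le\tfrac12,\qquad \epsilon\|\nabla\tau\|^2=\epsilon+r^2\|\nabla\Phi\|^2/\epsilon\le2 .
\]
In particular $|\tau|\le4$. The Hessian of $\epsilon\tau^2/2$ is the sum of $\epsilon\nabla\tau\nabla\tau^\top\succeq0$ and the matrix $-\tau U\nabla^2\Phi\,U^\top$ in the $x$-block. The latter has norm at most $4C_0$. Hence the first two terms of $f$ have a convex sum, whose gradient and Hessian are bounded by absolute constants.

The third term of $f$ is convex. Its gradient vanishes at the origin and has Lipschitz constant at most $1+\|E\|^2+\|D\|^2\le6$. The conditions on $F$ hold with $\mu=1$. Finally, $\tau=0$ is attained by some $t\in[-1/2,1/2]$, and $u$ ranges over the ball of radius $1/r$. This gives (\ref{ghard}).
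\end{proof}

The next lemma identifies $v(x,\lambda)$ up to a controlled error.

\begin{lemma}\label{l:grad}
Let $x\in\X$ and $\lambda\in\M(x)$. Then $\lambda\ge1/\epsilon$ and $v(x,\lambda)=\lambda rUw$, where
\begin{equation}\label{w}
w=\tau\nabla\Phi_0(z)+\big(0,\ (3\tau-1)\nabla H(c)+\nabla V(c)+e\big)
\end{equation}
for some $\tau\in[1,2]$ and some $e$ with $\|e\|\le1$.
\end{lemma}

\begin{proof}
Evaluate $t$, $y'$, $u$ and $\tau$ at $y^*(x)$, which maximizes $\Lag(x,\cdot,\lambda)$ over $\Y$. Feasibility and (\ref{ghard}) give $|\tau|\le\sqrt2$, so $|t|<2$. Optimality in $t$ then reads $\lambda\epsilon\tau=4-t>2$. Thus $\tau>0$ and $\lambda>1/\epsilon$.

Optimality in $y'$ shows that $y'=rWu$ and that $u$ minimizes
\[
Q_\zeta(c,\cdot)+\|\cdot\|^2/(2\lambda)
\]
over the ball of radius $1/r$. Comparison with a minimizer of $Q_\zeta(c,\cdot)$ on that ball gives $r^2(Q_\zeta(c,u)-V_\zeta(c))\le1/(2\lambda)\le\epsilon/2$. Since $\lambda>0$, the constraint is active, and (\ref{ghard}) yields $\tau\ge1$. Hence $t>0$ and $\lambda\le4/\epsilon$.

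Comparison with the point $0$ gives, by (P1),
\[
\frac{\|u\|^2}{2\lambda}\le H_\zeta(c)-H_\zeta(c-Eu)\le\frac{R\|u\|}{\sqrt K}.
\]
By (\ref{NKlow}), it follows that $\|Eu\|\le2\lambda R/K\le96R^2\sigma\le1/2$.

Since $\nabla_xF=0$, differentiating (\ref{ghard}) in $x$ gives
\[
v(x,\lambda)=\lambda rU\Big[\tau\nabla\Phi(z)+\big(0,\nabla V_\zeta(c)-\nabla H_\zeta(c-Eu)\big)\Big].
\]
The bracket has the form (\ref{w}) with
\begin{align*}
e={}&(3\tau-1)(\nabla H_\zeta-\nabla H)(c)+(\nabla V_\zeta-\nabla V)(c)\\
&+\nabla H_\zeta(c)-\nabla H_\zeta(c-Eu).
\end{align*}
By (\ref{zeta}) and (P1), $\|e\|\le\frac5{12}+\frac1{12}+\frac12=1$.
\end{proof}

\begin{lemma}\label{l:outer}
Let $w$ have the form (\ref{w}) with $\tau\in[1,2]$ and $\|e\|\le1$. Put $R_N:=(R+1)\sqrt{3N}$.
\begin{enumerate}
\item[(1)] If $|s_N|<1$, then $\|w\|\ge1$.
\item[(2)] For every $z$, we have $\ip wz\ge-2R_N\|w\|$.
\end{enumerate}
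\end{lemma}

\begin{proof}
Write $w=(w_s,w_c)$ and $\kappa=3\tau-1\in[2,5]$.

(1) Suppose that $|s_N|<1$ and $\|w\|<1$. If $1\le|s_i|\le2$, then
\[
\partial_{s_i}\Phi_0\le-B+18+2\big(4+2R(R+1)\big)=-1,
\]
which is impossible. So each index $i$ is either \emph{off}, meaning $|s_i|<1$, or \emph{on}, meaning $|s_i|>2$. If $i$ is off, then
\[
\partial_{s_i}\Phi_0=-B\psi'(s_i)-\theta(s_{i+1})-\theta(b_i),
\]
and hence $\theta(s_{i+1})+\theta(b_i)<1$. Thus $|b_i|<2$, and $i+1$ is off whenever $i<N$.

Since $N$ is off, there is a first off index $j$, and all later indices are off. It follows that $\partial_{a_j}\Phi_0=-R\chi'(a_j)$ and $\partial_{a_i}\Phi_0=0$ for $i\ne j$. Moreover, $b_i\,\partial_{b_i}\Phi_0=b_i\theta'(b_i)\pi(s_i)\ge0$ for all $i$. If $\|c\|\ge R$, Lemma \ref{l:inner} therefore gives
\[
\ip{w_c}c\ge(\kappa R-\tau R-1)\|c\|\ge(R-1)\|c\|,
\]
which contradicts $\|w\|<1$.

So $\|c\|<R$. Then $\nabla H(c)=c$, $\nabla V(c)=(a-b,b-a)/3$ and $\chi'(a_j)=1$. The $b_j$- and $a_j$-components of (\ref{w}) yield
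\[
\Big|\kappa b_j+\frac{b_j-a_j}3+\tau\theta'(b_j)\pi(s_j)\Big|\le2,\qquad \Big|\kappa a_j+\frac{a_j-b_j}3-\tau R\Big|\le2 .
\]
Since $|b_j|<2$, the first inequality gives $|a_j|\le3(\frac{32}3+16+2)=86$. The second then gives $R\le\frac{16}3\cdot86+\frac23+2<500$, a contradiction.

(2) Split $z=z^{\rm sm}+z^{\rm lg}$, where $z^{\rm lg}$ keeps the coordinates of modulus greater than $R+1$ and is zero elsewhere. Then $\|z^{\rm sm}\|\le R_N$. The partial derivatives of $\Phi_0$ vanish in all large coordinates. Writing $c^{\rm lg}$ for the $c$-part of $z^{\rm lg}$, we get
\[
\ip wz\ge-R_N\|w\|+\ip{w_c}{c^{\rm lg}} .
\]
If $\|c^{\rm lg}\|\le R_N$, the claim follows. Otherwise $R<\|c\|\le\sqrt2\,\|c^{\rm lg}\|$, and $\nabla H(c)=Rc/\|c\|$. Hence
\[
\ip{w_c}{c^{\rm lg}}\ge\big(\kappa R/\sqrt2-R-1\big)\|c^{\rm lg}\|\ge0 . \qedhere
\]
\end{proof}

Finally we verify the chain property. List the $P:=N(K+4)$ variables as $\gamma_1,\dots,\gamma_P$ in the order
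\[
a_1,\ u_{1,0},\dots,u_{1,K},\ b_1,\ s_1,\ a_2,\ u_{2,0},\ \dots,\ b_N,\ s_N .
\]

\begin{lemma}\label{l:chain}
Let $1\le k\le P$. If $|\gamma_j|<\zeta/2$ for all $j\ge k$, then replacing $\gamma_{k+1},\dots,\gamma_P$ by zero changes neither $\Phi$ nor $Q_\zeta$.
\end{lemma}

\begin{proof}
Each coordinate of $c$, $c-Eu$ and $Du$ involves one variable or two consecutive variables, with coefficients of modulus at most one. If such a coordinate is affected, it lies in $[-\zeta,\zeta]$ both before and after the replacement. By (P2), $H_\zeta(c)$ and $Q_\zeta$ are unchanged.

Now consider $\Phi_0$. If a variable of $\psi(s_i)$, $\theta(s_{i+1})\pi(s_i)$ or $\theta(b_i)\pi(s_i)$ is replaced, then the factor $\psi$ or $\theta$ in that term vanishes before and after. In the term $\theta(s_{i-1})(1-\theta(s_i))\chi(a_i)$, suppose first that $a_i$ is replaced. Then $i\ge2$, and $\theta(s_{i-1})=0$ before and after. Otherwise only $s_i$ can be replaced, and in that case $\theta(s_i)=0$ before and after.
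\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
We first show that no $x\in\X$ with $|s_N|<1$ is $\sigma$-stationary. Take any $\lambda\in\M(x)$. By Lemmas \ref{l:grad} and \ref{l:outer}, $v:=v(x,\lambda)=\lambda rUw$ with $\|w\|\ge1$. Let $x'=-v/\|v\|\in\X$. The choice of $c_1$ gives $2rR_N\le1/2$. Hence, by Theorem \ref{t:dir} and Lemma \ref{l:outer}(2),
\begin{equation}\label{fail}
\pe'(x;x'-x)\le\ip v{x'-x}=-\lambda r\big(\|w\|+r\ip wz\big)\le-\frac{\lambda r}2\le-\frac{3\sigma}2 .
\end{equation}

Now consider an algorithm making fewer than $P$ calls, and fix its random seed. By adding dummy calls, we may regard its output as the $x$-part of a $P$-th query. Draw $U$ and $W$ independently and uniformly among matrices with orthonormal columns. Let $e_j$ be the column of $U$ or $W$ that defines $\gamma_j$.

Let $f^{(k)}$ be obtained from $f$ by replacing $\gamma_{k+1},\dots,\gamma_P$ by zero in $\Phi$ and $Q_\zeta$. It depends on $U$ and $W$ only through $e_1,\dots,e_k$. Consider an auxiliary run in which the $k$-th query is answered using $F$ and $f^{(k)}$. In this run, the $k$-th query is a function of $e_1,\dots,e_{k-1}$.

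Given those columns, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-P$. The $x$- and $y'$-parts of a query have norm at most $2$. At the $k$-th query, therefore,
\[
\mathbb E\,\gamma_j^2\le\frac4{r^2(n-P)}\qquad(j\ge k).
\]
Let $\mathcal E$ be the event that, for every $k\le P$, the $k$-th auxiliary query satisfies $|\gamma_j|<\zeta/2$ for all $j\ge k$. Markov's inequality and a union bound give
\[
\mathbb P(\mathcal E)\ge1-\frac{16P^2}{r^2\zeta^2(n-P)}\ge\frac34\qquad\text{if }n\ge P+\frac{64P^2}{r^2\zeta^2}.
\]

On $\mathcal E$, Lemma \ref{l:chain} shows that $f$ and $f^{(k)}$ agree in a neighborhood of the $k$-th auxiliary query. By induction on $k$, the true run coincides with the auxiliary run. Its output then has $|s_N|=|\gamma_P|<1$, so it is not $\sigma$-stationary by (\ref{fail}).

This holds for every seed. By Fubini's theorem, some fixed pair $(U,W)$ makes the algorithm fail with probability at least $3/4$ over its seed. The corresponding problem is admissible by Lemma \ref{l:class}. Finally, (\ref{NKlow}) gives $P\ge c_*\epsilon^{-2}\sigma^{-3}$ with $c_*=c_1/(216R)$.
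\end{proof}

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, SIAM J. Optim. 32 (2022).
\end{thebibliography}

\end{document}
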